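# Optimal linear precoding for fixed MIMO receivers via one orthogonal projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the design of a minimum power linear precoder for fixed multiple input multiple output (MIMO) receivers under signal to interference plus noise ratio (SINR) constraints. Wiesel, Eldar and Shamai showed that a positive solution of a certain fixed point equation determines the optimal precoder and its power. We give a short proof of their theorem at full strength, for complex channels and transmitters of any rank, with positive noise variances and a positive SINR target. We place the received and transmitted signals in one matrix, and count its energy by rows and by columns. The optimal power, the precoder, its uniqueness up to phases and components that are not transmitted, and the equality of the SINRs all follow from this count. The only tools are an orthogonal projection, the Cauchy–Schwarz inequality and a geometric series. With a compactness argument, the count also gives the known converse: for a feasible problem, the fixed point equation has exactly one positive solution.

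## 1 INTRODUCTION

In a multiple user downlink, the receivers are often too simple to suppress interference, and the task falls to the base station. A basic question is how much power a linear precoder needs to give every user a prescribed SINR. Wiesel, Eldar and Shamai answered it in [1, Theorem 1]. They attach one positive variable to each stream, and show that if these variables satisfy a fixed point equation, then a weighted and regularized channel inverse is the essentially unique optimal precoder.

The problem was first solved for beamforming, where the precoder feeds the antennas directly. One line of work passes to a virtual uplink and transfers its solution to the downlink [2–4]. Another, begun by Bengtsson and Ottersten [5], turns the problem into a convex program. Yu and Lan [6] connected the two through Lagrangian duality.

The proof in [1] takes the convex route. It establishes strict feasibility by a matrix estimate, and rewrites the constraints as second order cones. It then invokes the conic Karush–Kuhn–Tucker (KKT) theorem, and transfers the conditions to the original nonconvex program in an appendix. Separate arguments show that the constraints are active and that the multipliers are positive.

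The shortest derivation known to us is that of Björnson, Bengtsson and Ottersten [7], for beamforming. It also rests on the cone reformulation, strong duality and the KKT theorem, and it quotes the transfer step from [6]. It quotes the fixed point equation as well, and does not prove that the power allocation matrix is invertible. A detailed treatment of related conditions appears in [8], where Schur complements yield the fixed point equation and a separate strict convexity argument yields uniqueness.

In this paper, we replace these steps by one chain of two inequalities. The starting point is that the fixed point equation prescribes diagonal entries of an orthogonal projection. For a suitable matrix, the SINR constraint then bounds each diagonal entry from below in terms of its row, while the projection bounds it from above in terms of its column. Summing gives the optimal power, and the equality case gives all the optimal precoders. The proof uses no convex reformulation, constraint qualification, derivative or duality theorem, and rank deficiency needs no separate treatment.

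Our contribution is this argument. The statements are known, and the ingredients have precedents. The summed inequality is an explicit form of weak duality for the dual programs of [1, 5, 6]. The geometric series for the power allocation is taken from [1], although the estimate behind it now takes one line. The Cauchy–Schwarz inequality is combined with the diagonal of a different projection in [1, Lemma 1], to bound the feasible SINRs. Cancelling the cross terms by summing over the users is familiar from downlink uplink duality, e.g., [9]. Finally, stacking two matrices is the usual way to write regularized least squares as ordinary least squares.

Section 2 states the problem, and Section 3 recalls what we need about projections. Section 4 proves the theorem and its converse, and relates the proof to duality. Section 5 works out a rank deficient example.

Matrices and vectors are set in boldface. We write $(\cdot)^H$ for the conjugate transpose, $(\cdot)^\dagger$ for the Moore–Penrose pseudoinverse, and $\mathcal R\{\cdot\}$ and $\mathcal N\{\cdot\}$ for the range and the null space. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbf e_i$ is the $i$th coordinate vector.

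## 2 PROBLEM FORMULATION

A vector $\mathbf b$ of $K$ independent unit variance symbols passes through a precoder $\mathbf T\in\mathbb C^{n\times K}$ and a fixed transmitter $\mathbf H_{\rm Tx}\in\mathbb C^{N\times n}$. The fixed channels and receivers are collected in $\mathbf H_{\rm RxCh}\in\mathbb C^{K\times N}$. The output is $\mathbf{HTb}+\mathbf w$, where

$$
\mathbf H=\mathbf H_{\rm RxCh}\mathbf H_{\rm Tx}, \tag{1}
$$

and the $i$th noise component has variance $\sigma_i^2>0$. We make no assumption on the ranks of these matrices.

For a target $\gamma_o>0$, the power optimization is

$$
\mathcal P(\gamma_o):\ \begin{cases}
\min_{\mathbf T} & P(\mathbf T)=\|\mathbf H_{\rm Tx}\mathbf T\|_F^2\\[1mm]
\text{s.t.} & \dfrac{|[\mathbf{HT}]_{i,i}|^2}{\sum_{j\ne i}|[\mathbf{HT}]_{i,j}|^2+\sigma_i^2}\ge\gamma_o,\quad i=1,\dots,K.
\end{cases} \tag{2}
$$

It is strictly feasible if some $\mathbf T$ satisfies all the constraints strictly. With $\theta=\gamma_o/(1+\gamma_o)$, the $i$th constraint becomes

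$$
\sum_{j=1}^K|[\mathbf{HT}]_{i,j}|^2+\sigma_i^2\le\frac1\theta\,|[\mathbf{HT}]_{i,i}|^2, \tag{3}
$$

with equality exactly when the $i$th SINR equals $\gamma_o$.

## 3 REVIEW OF ORTHOGONAL PROJECTIONS

For any matrix $\mathbf A$, the orthogonal projection onto $\mathcal R\{\mathbf A\}$ is $\boldsymbol\Pi=\mathbf A(\mathbf A^H\mathbf A)^\dagger\mathbf A^H$. Let $\mathbf p_i=\boldsymbol\Pi\mathbf e_i$ be its $i$th column. For $\mathbf z\in\mathcal R\{\mathbf A\}$ we have $\mathbf p_i^H\mathbf z=\mathbf e_i^H\boldsymbol\Pi\mathbf z=z_i$. The choice $\mathbf z=\mathbf p_i$ and the Cauchy–Schwarz inequality give, respectively,

$$
\|\mathbf p_i\|^2=[\boldsymbol\Pi]_{i,i},\qquad |z_i|^2\le\|\mathbf p_i\|^2\|\mathbf z\|^2\quad\text{for all }\mathbf z\in\mathcal R\{\mathbf A\}. \tag{4}
$$

If $\mathbf p_i\ne\mathbf 0$, then the inequality is an equality exactly when $\mathbf z$ is a multiple of $\mathbf p_i$.

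## 4 POWER OPTIMIZATION

We prove the theorem of [1] in Section 4.1. Sections 4.2 and 4.3 add its converse and an interpretation, neither of which is needed for the proof.

### 4.1 OPTIMALITY CONDITIONS

For $\boldsymbol\Lambda=\operatorname{diag}\{\lambda_i\}$ with $\lambda_i\ge0$, define

$$
\mathbf W=\left(\mathbf H^H\boldsymbol\Lambda\mathbf H+\mathbf H_{\rm Tx}^H\mathbf H_{\rm Tx}\right)^\dagger\mathbf H^H\boldsymbol\Lambda^{\frac12},\qquad
\mathbf G=\boldsymbol\Lambda^{\frac12}\mathbf H\mathbf W,\qquad
[\mathbf F]_{i,j}=|[\mathbf G]_{i,j}|^2. \tag{5}
$$

**Theorem 1** (Wiesel, Eldar and Shamai). *Suppose that $\lambda_1,\dots,\lambda_K>0$ satisfy*

$$
[\mathbf G]_{i,i}=\theta,\qquad i=1,\dots,K. \tag{6}
$$

*Then the following statements hold.*

*(a) The matrix $\theta\mathbf I-\mathbf F$ is invertible, and the weights*

$$
\delta_i=\sqrt{\sum_j\left[(\theta\mathbf I-\mathbf F)^{-1}\right]_{i,j}\lambda_j\sigma_j^2} \tag{7}
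$$

*are real and positive.*

*(b) The program $\mathcal P(\gamma_o)$ is strictly feasible, the precoder $\mathbf T_o=\mathbf W\operatorname{diag}\{\delta_i\}$ is optimal, and the optimal value is $P_o=\sum_i\lambda_i\sigma_i^2$.*

*(c) A precoder $\mathbf T$ is optimal if and only if $\mathbf H_{\rm Tx}\mathbf T=\mathbf H_{\rm Tx}\mathbf W\operatorname{diag}\{d_i\}$ for some $d_i\in\mathbb C$ with $|d_i|=\delta_i$. At every optimal precoder, all the SINRs equal $\gamma_o$.*

*Proof.* Stack the weighted channel on the transmitter:

$$
\mathbf A=\begin{bmatrix}\boldsymbol\Lambda^{\frac12}\mathbf H\\ \mathbf H_{\rm Tx}\end{bmatrix},\qquad\text{so that }\ \mathcal N\{\mathbf A\}=\mathcal N\{\mathbf H_{\rm Tx}\}\ \text{ by (1).} \tag{8}
$$

By (5), the first $K$ columns of $\boldsymbol\Pi=\mathbf A(\mathbf A^H\mathbf A)^\dagger\mathbf A^H$ are

$$
[\mathbf p_1\ \cdots\ \mathbf p_K]=\mathbf A\mathbf W=\begin{bmatrix}\mathbf G\\ \mathbf H_{\rm Tx}\mathbf W\end{bmatrix}. \tag{9}
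$$

Thus $\mathbf G$ is Hermitian, and by (4), condition (6) says that $\|\mathbf p_i\|^2=\theta$.

*The weights.* Since $\mathbf p_i=\mathbf{AWe}_i$ is nonzero, (8) shows that its lower block is nonzero. Hence

$$
\sum_j[\mathbf F]_{i,j}=\|\mathbf G\mathbf e_i\|^2<\|\mathbf p_i\|^2=\theta,\qquad i=1,\dots,K. \tag{10}
$$

The series $\sum_{m\ge0}\theta^{-m-1}\mathbf F^m$ therefore converges to $(\theta\mathbf I-\mathbf F)^{-1}$. Its terms have nonnegative entries, and the first is $\mathbf I/\theta$. This proves (a).

*The count.* Let $\mathbf T$ be feasible and put $\mathbf Z=\mathbf{AT}$. For $i=1,\dots,K$,

$$
\boxed{\ \sum_{j=1}^K|[\mathbf Z]_{i,j}|^2+\lambda_i\sigma_i^2\ \le\ \frac1\theta\,|[\mathbf Z]_{i,i}|^2\ \le\ \|\mathbf Z\mathbf e_i\|^2.\ } \tag{11}
$$

The left inequality is the constraint (3) multiplied by $\lambda_i$. The right one is (4), applied to the $i$th column of $\mathbf Z$. When we sum over $i$, the rows on the left cover the upper block of $\mathbf Z$, and the columns on the right cover both blocks:

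$$
\|\boldsymbol\Lambda^{\frac12}\mathbf{HT}\|_F^2+\sum_i\lambda_i\sigma_i^2\ \le\ \|\boldsymbol\Lambda^{\frac12}\mathbf{HT}\|_F^2+P(\mathbf T). \tag{12}
$$

Hence $P(\mathbf T)\ge\sum_i\lambda_i\sigma_i^2$.

*The equality case.* A precoder $\mathbf T$ is feasible and attains this bound if and only if all the inequalities in (11) are equalities. The right ones are equalities exactly when $\mathbf Z\mathbf e_i=d_i\mathbf p_i$ for some scalars $d_i$. By (8) and (9), this means that $\mathbf H_{\rm Tx}\mathbf T=\mathbf H_{\rm Tx}\mathbf W\operatorname{diag}\{d_i\}$. In that case $[\mathbf Z]_{i,j}=[\mathbf G]_{i,j}d_j$ for $i\le K$, so the left ones are equalities exactly when

$$
\sum_j[\mathbf F]_{i,j}|d_j|^2+\lambda_i\sigma_i^2=\theta|d_i|^2,\qquad i=1,\dots,K.
$$

By (a), this holds if and only if $|d_i|=\delta_i$ for all $i$. Thus $\mathbf T_o$ is feasible and attains the bound, the optimal precoders are those in (c), and all their constraints are active. Finally, $2\mathbf T_o$ satisfies (3) strictly, because $\sigma_i^2>0$. $\square$

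Theorem 1 contains every assertion of [1, Theorem 1]. Condition (6) is a rearrangement of equation (40) there, and our formulas are its equations (41)–(44). We read the square in [1, (43)] as a squared modulus, as [1, (60)] requires for complex data.

Uniqueness is stated in [1] within $\mathcal R\{\mathbf H_{\rm Tx}^H\}$, under the phase convention $[\mathbf{HT}]_{i,i}\ge0$. This follows from (c). Indeed, $[\mathbf{HT}]_{i,i}=\theta d_i/\sqrt{\lambda_i}$, so the convention forces $d_i=\delta_i$. Moreover, the columns of $\mathbf T_o$ lie in $\mathcal R\{\mathbf A^H\mathbf A\}=\mathcal R\{\mathbf H_{\rm Tx}^H\}$, on which $\mathbf H_{\rm Tx}$ is injective.

### 4.2 FEASIBILITY

Theorem 1 starts from a solution of (6), whereas derivations such as [7] start from a feasible program. It is known that these starting points agree; see [1, Section 4.3.1] and [8], which use the standard functions of Yates [10]. We now obtain this from (11) as well. The maximization in the proof is the dual program of [1, 5, 6], but no duality theorem is used.

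**Theorem 2.** *The program $\mathcal P(\gamma_o)$ is feasible if and only if (6) has a solution with all $\lambda_i>0$. This solution is then unique.*

*Proof.* One direction is contained in Theorem 1. For the other, fix a feasible $\mathbf T$, so that in particular $\mathbf H_{\rm Tx}\neq\mathbf 0$. For $\boldsymbol\lambda\ge\mathbf 0$, write $g_i(\boldsymbol\lambda)=[\mathbf G]_{i,i}$. Relations (8) and (9) hold for every such $\boldsymbol\lambda$, and (4) gives

$$
g_i(\boldsymbol\lambda)=\|\mathbf p_i\|^2=\max_{\mathbf t:\ \mathbf H_{\rm Tx}\mathbf t\ne\mathbf 0}\ \frac{\lambda_i|[\mathbf{Ht}]_i|^2}{\sum_j\lambda_j|[\mathbf{Ht}]_j|^2+\|\mathbf H_{\rm Tx}\mathbf t\|^2}. \tag{13}
$$

Thus $g_i$ is nonincreasing in $\lambda_k$ for $k\ne i$, and vanishes when $\lambda_i=0$. It is also continuous, since by (8) the pseudoinverse in (5) is an ordinary inverse on the fixed subspace $\mathcal R\{\mathbf H_{\rm Tx}^H\}$.

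The set $\mathcal D=\{\boldsymbol\lambda\ge\mathbf 0:\ g_i(\boldsymbol\lambda)\le\theta\text{ for all }i\}$ is therefore closed, and it contains $\mathbf 0$. The derivation of (11) and (12) needs only $\lambda_i\ge0$ and $\|\mathbf p_i\|^2\le\theta$. Hence $\sum_i\lambda_i\sigma_i^2\le P(\mathbf T)$ on $\mathcal D$, and $\mathcal D$ is compact.

Let $\boldsymbol\lambda$ maximize $\sum_i\lambda_i\sigma_i^2$ over $\mathcal D$. If $g_k(\boldsymbol\lambda)<\theta$ for some $k$, then a small increase of $\lambda_k$ stays in $\mathcal D$ and increases the sum, which is impossible. So (6) holds, and $\theta>0$ forces $\lambda_i>0$ for all $i$.

For uniqueness, note that (6) does not involve the noise variances. By Theorem 1(b), two positive solutions give the same value of $\sum_i\lambda_i\sigma_i^2$ for every choice of positive $\sigma_i^2$. They are therefore equal. $\square$

### 4.3 INTERPRETATION USING DOWNLINK UPLINK DUALITY

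The first $K$ rows of $\mathbf Z$ describe the downlink, and its columns describe the virtual uplink of [2–4]. With $\mathbf t=\mathbf{Te}_i$, the right inequality in (11) reads

$$
\lambda_i|[\mathbf{Ht}]_i|^2\le\gamma_o\Big(\sum_{j\ne i}\lambda_j|[\mathbf{Ht}]_j|^2+\|\mathbf H_{\rm Tx}\mathbf t\|^2\Big).
$$

In words, when the users transmit with powers $\lambda_j$, no receive filter gives user $i$ an uplink SINR above $\gamma_o$.

This view also shows what the projection saves. A proof by a dual certificate, even one that avoids strong duality, must check three things:

1. The dual constraint matrices are positive semidefinite.
2. Their null spaces give the claimed directions.
3. These directions admit a positive power allocation.

The first is the subject of a pseudoinverse lemma in [6]. The third occupies equations (45)–(52) of [1], together with a separate argument for strictness. Here all three come from $\|\mathbf p_i\|^2=\theta$. They are, in order, the Cauchy–Schwarz inequality, its equality case, and the fact (10) that deleting a nonzero block shortens a vector.

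## 5 A SPECIAL CASE

As a rank deficient illustration, let $K\ge2$ users share one scalar channel, so that $\mathbf H_{\rm Tx}=1$ and $\mathbf H$ is a column of ones. Then $[\mathbf G]_{i,i}=\lambda_i/(1+\sum_j\lambda_j)$. Condition (6) has a positive solution if and only if $K\theta<1$, namely $\lambda_i=\theta/(1-K\theta)$. By Theorems 1 and 2, the program is feasible exactly when $\gamma_o<1/(K-1)$, and then

$$
P_o=\frac{\theta}{1-K\theta}\sum_i\sigma_i^2 .
$$

This agrees with summing the constraints (3), which here read $\theta\,(P(\mathbf T)+\sigma_i^2)\le|[\mathbf T]_{1,i}|^2$. The proof of Theorem 1 extends this summation to an arbitrary channel.

## 6 CONCLUSION AND FUTURE WORK

The fixed point equation of [1] says that $K$ columns of an orthogonal projection have squared length $\gamma_o/(1+\gamma_o)$. Once it is read in this way, the whole theorem follows by comparing the rows and columns of one matrix.

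The argument uses two features of the model: the cost is a single quadratic form, and each stream is received through a single known row of $\mathbf H$. It would be interesting to find equally short arguments for per antenna power constraints, or for imperfect channel knowledge.

## References

[1] A. Wiesel, Y. C. Eldar, and S. Shamai (Shitz), "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Processing*, vol. 54, no. 1, pp. 161–176, 2006. Numbering refers to the Technion report of June 28, 2004.

[2] F. Rashid-Farrokhi, K. J. R. Liu, and L. Tassiulas, "Transmit beamforming and power control for cellular wireless systems," *IEEE J. Selected Areas in Communications*, vol. 16, no. 8, pp. 1437–1450, 1998.

[3] E. Visotsky and U. Madhow, "Optimum beamforming using transmit antenna arrays," in *Proc. IEEE Vehicular Technology Conf.*, vol. 1, 1999, pp. 851–856.

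[4] M. Schubert and H. Boche, "Solution of the multiuser downlink beamforming problem with individual SINR constraints," *IEEE Trans. Vehicular Technology*, vol. 53, no. 1, pp. 18–28, 2004.

[5] M. Bengtsson and B. Ottersten, "Optimal downlink beamforming using semidefinite optimization," in *Proc. 37th Allerton Conf. on Communication, Control, and Computing*, 1999, pp. 987–996.

[6] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. Signal Processing*, vol. 55, no. 6, pp. 2646–2660, 2007. A correction to Lemma 1 is at www.comm.utoronto.ca/~weiyu/correction.pdf.

[7] E. Björnson, M. Bengtsson, and B. Ottersten, "Optimal multiuser transmit beamforming: A difficult problem with a simple solution structure," *IEEE Signal Processing Magazine*, vol. 31, no. 4, pp. 142–148, 2014. arXiv:1404.0408.

[8] Q. Shi, M. Razaviyayn, M. Hong, and Z.-Q. Luo, "SINR constrained beamforming for a MIMO multi-user downlink system," arXiv:1507.07115, 2015.

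[9] R. Hunger, M. Joham, and W. Utschick, "On the MSE-duality of the broadcast channel and the multiple access channel," *IEEE Trans. Signal Processing*, vol. 57, no. 2, pp. 698–713, 2009.

[10] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Selected Areas in Communications*, vol. 13, no. 7, pp. 1341–1347, 1995.
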